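# Minimum Training Error Discretization in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A numerical range with $n$ points from $m$ classes is to be cut into at most $k$ intervals so that Training Set Error (*TSE*) is minimized. Elomaa and Rousu showed that the search can be confined to *alternation points*, and that none of these can be dismissed by inspecting its two adjacent bins. However, almost every cut point may be an alternation point, and dynamic programming over them then takes time at least proportional to $kn$.

We show that, for any fixed number of classes, the cut points used by the smallest optimal partitions can be identified exactly in $O(n\,\mathrm{polylog}\,n)$ time, whatever $k$ is. The same time suffices to find an optimal partition and to compute the minimum error for all arities at once. For an unrestricted number of classes, a randomized algorithm finds an optimal partition in $O(n^{1.82})$ time. Two reductions indicate limits to further speed-up.

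## 1. Introduction

Suppose that labeled points on the real line are to be summarized by a bounded number of intervals, each predicting one class. The task arises when a decision tree makes a multiway split on a numerical attribute, and it is empirical risk minimization for piecewise constant classifiers. The number of points that the intervals misclassify is called the *Training Set Error* (*TSE*).

With $n$ sorted points, $m$ classes, and at most $k$ intervals, dynamic programming minimizes *TSE* in $O(kmn)$ time (Auer, 1997; Birkendorf, 1997). This is linear only for constant $k$. It is quadratic when the arity is proportional to the sample size, or when model selection asks for the error at every arity.

The main theorem of Elomaa and Rousu (2002) speeds up the search by discarding all threshold candidates except the *alternation points*. They also proved that each alternation point is optimal in some context, and they judged further simple pruning unlikely. Their pruning does not change the worst-case running time.

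In this paper we evaluate the contexts of all candidates together. Writing $\tilde O$ for bounds that omit factors polylogarithmic in $n$, we obtain the following.

| Task | Time | Algorithm |
|---|---|---|
| Finding exactly the cut points of the smallest optimal partitions, given $k$ | $\tilde O(m^3n)$ | deterministic (Theorem 3) |
| Minimum error for all $k$, and an optimal partition for a given $k$ | $\tilde O(m^3n)$ | deterministic (Theorem 2) |
| The same | $\tilde O(m^2n)$ | randomized (Theorem 4) |
| An optimal partition for a given $k$ | $\tilde O(\min\{m^{1.38}n,\ n^{1.82}\})$ | randomized (Theorems 5, 6) |

Neither the error nor the arity is approximated. To our knowledge, these are the first bounds for unrestricted $k$ that are near-linear with three or more classes, and the first that are truly subquadratic with arbitrarily many.

Section 2 defines the problem and reviews earlier algorithms, and Section 3 reviews pruning. Section 4 proves the results for a fixed number of classes. Section 5 reduces the dependence on that number. Section 6 gives the two reductions, and Section 7 concludes.

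## 2. Bounded-Arity *TSE* Minimization

A sample consists of pairs $(x_1,y_1),\dots,(x_n,y_n)$ with $x_1\le\dots\le x_n$. The labels come from a set $C$ of $m$ classes, $2\le m\le n$. We identify a threshold between $x_t$ and $x_{t+1}$ with the index $t$. By default, the set $B$ of *threshold candidates* contains every $t$ with $x_t<x_{t+1}$. Our algorithms also accept any prescribed subset of these.

Choosing $j-1$ *cut points* from $B$ gives a partition of *arity* $j$. Its *TSE* is the number of points misclassified when each interval predicts one of its majority classes. Given $k$, a partition is *optimal* if it has the least *TSE* among those of arity at most $k$. Running times refer to a RAM with $O(\log n)$-bit words and exclude sorting. *With high probability* means with probability $1-O(1/n)$.

Maass (1994) gave an $O(n\log n+nk^2)$ algorithm. For two classes, Fulton, Kasif, and Salzberg (1995) obtained $O(kn)$ time, and Kearns et al. (1997) obtained $O(n\log n)$. The two-class problem was later solved in linear time for any $k$ (Bengtsson & Chen, 2007; Damaschke, 2010).

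For more classes, the methods of Auer (1997), Birkendorf (1997), and Damaschke (2010) are dynamic programs. So is the related $k$-segment decoder for hidden Markov models (Titsias, Holmes & Yau, 2016). The factor $m$ in $O(kmn)$ can be removed by lazy updates, since a point changes the score of only one class, but the factor $k$ stays.

General tools give one more baseline. A sequence can be halved recursively and the halves combined by min-plus convolutions, as in Cygan et al. (2019). With the algorithm of Chi et al. (2022) for bounded monotone sequences, this takes $\tilde O(m^3n^{3/2})$ time here. We use the same recursion and show that its convolutions can be done in near-linear time.

## 3. Pruning Threshold Candidates without Context

Points with equal values form a *bin*. Earlier pruning rules judge a candidate by the two bins beside it. One may drop it if both bins consist of one and the same class (Fayyad & Irani, 1992; Elomaa & Rousu, 1999). More generally, one may drop it if they have the same relative class distribution (Elomaa & Rousu, 2000).

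A candidate is an *alternation point* if some class is more frequent than another on its left side and less frequent on its right. Theorem 2 of Elomaa and Rousu (2002) states that some optimal partition cuts only at alternation points.[^1] Their Theorem 3 states that, for every alternation point, the surrounding data can be chosen to make it the optimal cut point. Hence a stronger rule has to use the surrounding data.

[^1]: When class frequencies tie, a bin must be compared with the whole segment merged so far, as in their Section 5.1. The bins $\{X\},\{X,Y\},\{Y\}$ show no reversal between neighbors, yet a cut lowers the error. Our proofs do not use this theorem.

We aim at the exact rule. Call an optimal partition *smallest* if no optimal partition has fewer intervals. Call a candidate *$k$-relevant* if it is a cut point of some smallest optimal partition for the bound $k$. The relevant candidates are precisely those that must be kept if none of these partitions is to be lost.

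## 4. Exact Pruning for Training Set Error

### 4.1 Arity as a Function of Accuracy

We represent labeled partitions by paths in an acyclic graph. It has a *class node* $(t,c)$ for each $1\le t\le n$ and $c\in C$, and a *hub* $[t]$ for each $t\in B\cup\{0,n\}$. Its arcs are

$$(t,c)\to(t+1,c),\qquad (t,c)\to[t],\qquad [t]\to(t+1,c),$$

whenever both ends exist. Put $\sigma=[0]$ and $\tau=[n]$. For $1\le t\le n$, *layer* $t$ consists of the nodes $(t,c)$. Layer $0$ is $\{\sigma\}$ and layer $n+1$ is $\{\tau\}$. A hub $[t]$ with $t\in B$ lies between layers $t$ and $t+1$. No path skips a layer.

The nodes $(t,y_t)$ are called *hits*. For a path $P$, let $a(P)$ count its hubs and $h(P)$ its hits, in both cases excluding the first node. Both counts add up under concatenation. A path $P$ from $\sigma$ to $\tau$ is the same thing as a labeled partition with $a(P)$ intervals and $n-h(P)$ errors.

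Dynamic programming tabulates the error for each arity. We tabulate the inverse function, as is often done in knapsack problems. For nodes $u,v$ and integers $g\ge0$, let

$$K_{uv}(g)=\min\{a(P)\mid P\text{ leads from }u\text{ to }v,\ h(P)\ge g\},$$

with $\min\emptyset=\infty$. This function is nondecreasing. Write $K=K_{\sigma\tau}$. The minimum *TSE* with at most $k$ intervals is $n-g_k$, where

$$g_k=\max\{g\mid K(g)\le k\}\ge1 .$$

The *min-plus convolution* of $f$ and $f'$ is $(f\oplus f')(g)=\min_{0\le i\le g}\bigl(f(i)+f'(g-i)\bigr)$. Concatenating paths shows that $K_{uv}\le K_{up}\oplus K_{pv}$ for every node $p$. If every path from $u$ to $v$ meets layer $r$, then splitting an optimal path there gives

$$K_{uv}=\min_{p\text{ in layer }r}K_{up}\oplus K_{pv}.\tag{1}$$

A function $f$ that is finite exactly on an interval of integers is *$\Delta$-near convex* if $\varphi\le f\le\varphi+\Delta$ on that interval for some convex $\varphi$. The next theorem is the tool behind all our algorithms. Its proof exchanges the tails of two paths, a device familiar from $k$-link paths in Monge graphs (Aggarwal, Schieber & Tokuyama, 1994). Here an exchange may cost one additional hub.

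**Theorem 1** *Let $\varphi$ be the greatest convex minorant of $K_{uv}$ on the interval where $K_{uv}$ is finite. Then $\varphi\le K_{uv}<\varphi+2$ on that interval.*

**Proof** The two functions agree at the vertices of the graph of $\varphi$. Let $g$ lie strictly between consecutive vertices $b_0<b_1$. Put $j_0=K_{uv}(b_0)$ and $j_1=K_{uv}(b_1)$, and let $\ell$ be the affine function through these two points. Then $\ell(g)=\varphi(g)$. If $j_0=j_1$, monotonicity gives $K_{uv}(g)=\ell(g)$. Assume therefore that $j_0<j_1$, so that $\ell$ is strictly increasing. Since $\ell\le K_{uv}$, every path $P$ from $u$ to $v$ satisfies

$$\ell(h(P))\le a(P).\tag{2}$$

For $i=0,1$, take a path $P_i$ from $u$ to $v$ with $a(P_i)=j_i$ and $h(P_i)\ge b_i$. As $j_1>j_0$, the path $P_1$ has inner hubs. Let them be $[t_1],\dots,[t_r]$, in order. For each $s$, both paths meet layers $t_s$ and $t_s+1$. Let $Q_s$ follow $P_0$ up to layer $t_s$, visit $[t_s]$, and follow $P_1$ from layer $t_s+1$ on. Define $Q'_s$ in the same way with $P_0$ and $P_1$ interchanged.

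Counted with multiplicity, $Q_s$ and $Q'_s$ together visit the same nodes as $P_0$ and $P_1$, except that they may visit $[t_s]$ once more. Hence

$$h(Q_s)+h(Q'_s)\ge b_0+b_1,\qquad a(Q_s)+a(Q'_s)\le j_0+j_1+1 .$$

The first inequality gives $\ell(h(Q_s))+\ell(h(Q'_s))\ge j_0+j_1$. Applying (2) to $Q'_s$, we obtain

$$\ell(h(Q_s))\ge j_0+j_1-a(Q'_s)\ge a(Q_s)-1.\tag{3}$$

The path $Q_1$ contains all hubs of $P_1$, so $a(Q_1)\ge j_1$. All hubs of $Q_r$ other than $[t_r]$ lie on $P_0$, so $a(Q_r)\le j_0+1$. All hubs of $Q_s$ other than $[t_s]$ lie on $Q_{s+1}$, so $a(Q_{s+1})\ge a(Q_s)-1$. Consequently, each integer from $j_0+1$ to $j_1$ equals some $a(Q_s)$.

Let $j=\lceil\ell(g)\rceil+1$, so that $j\ge j_0+1$. If $j>j_1$, then $K_{uv}(g)\le j_1<j$. Otherwise choose $s$ with $a(Q_s)=j$. By (3), $\ell(h(Q_s))\ge\ell(g)$, and thus $h(Q_s)\ge g$. In both cases $K_{uv}(g)\le j<\ell(g)+2$. □

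The constant 2 cannot be lowered. For three class-uniform bins of $M$ points each, with classes $X,Y,X$, we have $K(2M+1)=3$ and $\varphi(2M+1)=1+2/M$.

### 4.2 Finding the Optima and the Relevant Cut Points

We use the following result of Bringmann and Cassis (2023, Theorem 3).

> Let $\Delta\ge1$. The min-plus convolution of two $\Delta$-near convex sequences of at most $N$ integers from $[-U,U]$ can be computed in $N\Delta\cdot\mathrm{polylog}(NU)$ time.

The algorithm is deterministic when run with the deterministic sparse convolution of Bringmann, Fischer, and Nakos (2022); see also Vaughn (2026, Theorem 23). Note that restricting a function to a subinterval preserves near convexity.

**Theorem 2** *The minimum TSE for every arity bound $k=1,\dots,n$ can be computed deterministically in $\tilde O(m^3n)$ total time. Afterwards, a smallest optimal partition for any given $k$ is found in $O(mn\log n)$ time.*

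**Proof** Halve the range of layers $[0,n+1]$ recursively. A range $[s,t]$ with $t-s\ge2$ has the children $[s,r]$ and $[r,t]$, where $r=\lfloor(s+t)/2\rfloor$. For each range $[s,t]$ we store $K_{uv}$ for all $u$ in layer $s$ and $v$ in layer $t$. These functions are infinite for $g>t-s$.

When $t=s+1$, at most two paths lead from $u$ to $v$, and $K_{uv}$ is read off directly. Otherwise (1) gives the functions through at most $m^3$ convolutions. By Theorem 1, each takes $\tilde O(t-s)$ time. The ranges at each of the $O(\log n)$ depths have total length at most $n+1$. The root holds $K$, and one scan of $K$ gives every $g_k$.

To recover a path attaining $K(g_k)$, descend from the root. In each range, find the node $p$ and the division of $g$ that attain the minimum in (1). This takes $O(m(t-s))$ time per range. □

With the $O(N\Delta\log(N\Delta))$ convolution algorithm of Bui (2026), the first bound becomes $O(m^3n\log^2n)$.

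A second pass over the same ranges evaluates the best context of every candidate. It stays fast because a short range can contribute only few hits, so that only few hit counts outside it are of interest.

**Theorem 3** *For any sample and any $k$, the set of $k$-relevant threshold candidates can be computed deterministically in $\tilde O(m^3n)$ time.*

**Proof** Run the algorithm of Theorem 2. For a range $[s,t]$ and nodes $u$ in layer $s$ and $v$ in layer $t$, define the *context function*

$$J_{uv}=K_{\sigma u}\oplus K_{v\tau}.$$

Let $\varphi$ and $\psi$ be the convex minorants of the two factors. Then $\varphi\oplus\psi$ is convex, and $\varphi\oplus\psi\le J_{uv}\le\varphi\oplus\psi+4$ by Theorem 1. Thus $J_{uv}$ is 4-near convex. We compute it only on the window

$$\max\{0,\,g_k-(t-s)\}\le g\le g_k .$$

At the root, $J_{\sigma\tau}$ is $0$ at $g=0$ and infinite elsewhere. Suppose that $[s,t]$ is split at $r$, and let $p$ be in layer $r$. By (1),

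$$J_{up}=\min_{v\text{ in layer }t}J_{uv}\oplus K_{pv},\qquad J_{pv}=\min_{u\text{ in layer }s}J_{uv}\oplus K_{up}.$$

Let $g$ be in the window of $[s,r]$. A finite term $J_{uv}(g-i)+K_{pv}(i)$ has $i\le t-r$, and so $g-i$ is in the window of $[s,t]$. The other child is symmetric. Hence the windows of both children follow from at most $2m^3$ convolutions of near convex sequences of length $O(t-s)$. The total time is $\tilde O(m^3n)$.

Now let $t\in B$, and let $\chi(v)$ be $1$ if $v$ is a hit and $0$ otherwise. Among the paths from $\sigma$ to $\tau$ that visit $[t]$ and have at least $g_k$ hits, the least arity is

$$1+\min_{u,v}J_{uv}\bigl(g_k-\chi(v)\bigr),$$

where $u$ ranges over layer $t$ and $v$ over layer $t+1$. These arguments lie in the window of the range $[t,t+1]$. The candidate $t$ is $k$-relevant exactly when this least arity equals $K(g_k)$. □

In particular, $B$ may be taken to be the set of alternation points. Theorem 2 then selects at most $k-1$ of them that suffice for an optimal partition. Theorem 3 decides for each of them whether the actual sample provides a context in which a smallest optimal partition uses it.

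## 5. Handling Many Classes

### 5.1 On Sampling the Hits

A path with many hits is likely to pass through a randomly chosen one. This idea is borrowed from shortest path algorithms (Ullman & Yannakakis, 1991; Zwick, 2002).

We work in *levels* $H=2,4,8,\dots$, ending with the first power of two that is at least $n$. Give each hit an independent uniform number from $[0,1]$. Let $R_H$ consist of the hits whose number is at most $20\ln n/H$. Then $R_2$ contains all hits, and $R_{2H}\subseteq R_H$.

At level $H$, divide the layers $0,\dots,n+1$ into *blocks* at the multiples of $mH$, with neighboring blocks sharing a layer. The last level has a single block. The *terminals* of a block are the nodes of its two end layers and the members of $R_H$ inside it. A block of level $2H$ is the union of one or two blocks of level $H$, and its terminals are among theirs.

Fix any family of $O(n^5)$ paths in advance. With probability $1-O(n^{-2})$, the following hold at all levels.

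**(S1)** Each block has $O(\min\{m,n/H\}\log n)$ terminals, and all blocks together have $O((n/H)\log n)$. Any $H$ successive points of one class contribute $O(\log n)$ members to $R_H$.

**(S2)** Each path of the family with more than $H$ hits has a member of $R_H$ among its hits number $H/2+1,\dots,H$.

Property (S1) follows from the Chernoff bound. Indeed, if $mH\le n$, there are $O(n/(mH))$ blocks with $O(m\log n)$ terminals each. If $mH>n$, there is one block, and its terminals are $\sigma$, $\tau$, and $R_H$. Property (S2) fails for one path at one level with probability at most $e^{-10\ln n}=n^{-10}$. An algorithm that exceeds its time bound after an unlucky draw is stopped.

**Theorem 4** *With high probability, the minimum TSE for all arity bounds and an optimal partition for a given bound can be computed in $\tilde O(m^2n)$ time.*

**Proof** For every finite value $K_{uv}(g)$, fix a path that attains it. The graph has $O(n^2)$ nodes, so these $O(n^5)$ paths can serve as the family. At level $H$ we compute $K_{uv}(g)$ for all $g\le H$ and all terminals $u,v$ of a common block.

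At level 2 there are $O(n/m)$ blocks, each with $O(m)$ terminals and $O(m^2)$ arcs. One sweep from each terminal gives the required values in $O(m^2n)$ total time.

Consider a block of level $2H$. Let $X$ be the set of terminals of its one or two parts. Let the table $T$, indexed by $X\times X$, hold the values known from level $H$ and $\infty$ elsewhere. *Squaring with limit $L$* replaces each $T_{uv}$ by $\min_{p\in X}T_{up}\oplus T_{pv}$, restricted to $g\le L$. It never produces a value below $K_{uv}(g)$, and the choice $p=u$ preserves the known values. We square three times, with limits $H$, $3H/2$, and $2H$.

By (1), applied to the layer that the parts share, the first squaring makes $T$ exact for $g\le H$. Suppose next that $T$ is exact for $g\le L$, where $L\ge H$. Let $L<g\le L+H/2$ with $K_{uv}(g)$ finite. By (S2), the path fixed for this value has its $i$th hit at a node $p\in X$, for some $H/2<i\le H$. Both $i$ and $g-i$ are at most $L$. The two parts of the path therefore show that

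$$T_{up}(i)+T_{pv}(g-i)\le K_{uv}(g).$$

So the next squaring makes $T$ exact up to $L+H/2$, and after three squarings it is exact up to $2H$.

Every sequence that is convolved is a restriction of some $K_{uv}$, and hence is 2-near convex. The block thus takes $\tilde O(|X|^3H)$ time. By (S1), a level takes $\tilde O(m^2n)$ time. The last level gives $K$.

A path is recovered by undoing the squarings in reverse order and discarding empty pieces. At each stage the path has at most $|X|$ pieces in a block, and each piece is split by trying $O(|X|H)$ possibilities. The pieces of level 2 are recovered from the sweeps. □

### 5.2 Using Fast Matrix Multiplication

Let $\omega\in[2,3]$ be any constant for which $N\times N$ integer matrices can be multiplied by a bilinear algorithm with $O(N^\omega)$ operations. One may take $\omega=2.372$ (Alman et al., 2025). For a single arity bound, Lagrangian reduced costs let us turn each squaring into one product of polynomial matrices. Encoding small weights as exponents is a standard technique (Zwick, 2002).

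**Theorem 5** *For any given $k$, an optimal partition can be found with high probability in $\tilde O(m^{\omega-1}n)$ time.*

**Proof** The largest attainable number of hits is the sum of the majority counts between consecutive hubs, which is found in $O(n)$ time. By binary search for $g_k$, it suffices to compute $K(\gamma)$, and a path attaining it, for a given attainable $\gamma\ge1$. Fix such a path $P^*$, and let the family in (S2) consist of its $O(n^2)$ subpaths.

Every interval of $P^*$ contains a hit, since otherwise a neighboring interval could absorb it. Hence every subpath $Q$ of $P^*$ satisfies

$$a(Q)\le h(Q)+1.\tag{4}$$

*Choosing a multiplier.* For $\theta\ge0$, let $D_\theta(v)$ be the minimum of $a(P)-\theta h(P)$ over the paths $P$ from $\sigma$ to $v$. Put $M_t=\min_{s<t}D_\theta([s])$. Considering the preceding hub or hit on a path gives, for $t\ge1$,

$$D_\theta(t,y_t)=\min\{M_t,\ D_\theta(t^-,y_t)\}-\theta,\qquad D_\theta([t])=1+\min\Bigl\{M_t,\ \min_{e\le t}D_\theta(e,y_e)\Bigr\}.$$

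Here $t^-$ is the previous point of class $y_t$, and its term is omitted if there is none. Thus $D_\theta$ is computed at all hubs and hits in $O(n)$ time. A sweep over the graph computes it at all nodes in $O(mn)$ time.

The function $\Phi(\theta)=D_\theta(\tau)+\theta\gamma$ is concave, with slopes in $[-n,n]$. The convex minorant $\varphi$ of $K$ has at $\gamma$ a supporting line of some slope $\theta_0\in[0,n]$. Every path $P$ from $\sigma$ to $\tau$ satisfies $a(P)\ge\varphi(\gamma)+\theta_0(h(P)-\gamma)$, and so $\Phi(\theta_0)\ge\varphi(\gamma)$. Using $O(\log n)$ evaluations, we find a $\theta$ that maximizes $\Phi$ among the multiples of $1/n$ in $[0,n]$. By Theorem 1,

$$\Phi(\theta)\ge\varphi(\gamma)-1>K(\gamma)-3.\tag{5}$$

*Admissible pairs.* Call a pair of integers $(g,j)$ *feasible* for $(u,v)$ if $K_{uv}(g)\le j$. Its *slack* is

$$j-\theta g+D_\theta(u)-D_\theta(v).$$

Feasible pairs have nonnegative slack. The sum of feasible pairs for $(u,p)$ and $(p,v)$ is feasible for $(u,v)$, and the slacks add up. Call a pair *admissible* if it is feasible and has slack less than 3. For given $u$, $v$, and $g$, at most three values of $j$ are admissible.

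The pair of a path $Q$ is $(h(Q),a(Q))$. By (5), the pair of $P^*$ is admissible. Since slacks are nonnegative and additive, so is the pair of each subpath of $P^*$.

A table now holds a set of admissible pairs in each entry, with $(0,0)$ in every diagonal entry. It is *complete up to $L$* if it holds the pair of every subpath of $P^*$ that joins two of its nodes and has at most $L$ hits. Squaring with limit $L$ forms all sums through an intermediate node and keeps the admissible ones with $g\le L$.

To square a table on a node set $X$, encode each entry as the polynomial $\sum\xi^g\eta^{\,j\bmod6}$ over its pairs, and square the matrix of these polynomials. All coefficients are nonnegative, so no term cancels. A sum of two admissible pairs has slack in $[0,6)$. Therefore $u$, $v$, $g$, and $j\bmod6$ determine $j$. For a limit $O(H)$, each polynomial can be packed into an integer of $\tilde O(H)$ bits, and the squaring takes $\tilde O(|X|^\omega H)$ time.

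*Passing through the levels.* We square three times per level, as in Theorem 4. A subpath that crosses the shared layer splits there, so the first squaring makes the table complete up to $H$. For $L\ge H$, a subpath with more than $L$ and at most $L+H/2$ hits splits, by (S2), at a node of $X$ into two subpaths with at most $L$ hits each. So the other two squarings make the table complete up to $2H$. By (S1), the step from level $H$ to level $2H$ takes time

$$\tilde O\bigl(n\cdot\min\{m,n/H\}^{\omega-1}\bigr).\tag{6}$$

At the last level, $K(\gamma)$ is the least $j$ among the pairs with $g\ge\gamma$ stored for $(\sigma,\tau)$. A path is recovered as before.

*The first level.* In a block of level 2, index a table by all terminals and hubs of the block. There are $O(m)$ of these. For each $u\ne v$ joined by a path without inner hubs, take the pair $(g,j)$ in which $g\in\{0,1\}$ indicates whether $v$ is a hit and $j\in\{0,1\}$ whether it is a hub. This pair is feasible. Store it if it is admissible.

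By (4), a subpath $Q$ of $P^*$ with $h(Q)\le2$ has $a(Q)\le3$. If $Q$ joins two terminals, its hits and hubs divide it into at most six pieces, whose pairs have all been stored. Three squarings with limit 2 thus give a table that is complete up to 2 on the terminals. Over the $O(n/m)$ blocks this takes $\tilde O(m^{\omega-1}n)$ time. □

### 5.3 An Unrestricted Number of Classes

By (6), the high levels are cheap however large $m$ is. We now reach a high level directly, by asking how early in the range a given pair can be attained. The distinction between near and far cases at the end of the proof resembles the dominance algorithm of Matoušek (1991).

**Theorem 6** *For any $m$ and any given $k$, an optimal partition can be found with high probability in $\tilde O\bigl(n^{(3\omega-1)/(\omega+1)}\bigr)$ time. For $\omega=2.372$ this is $O(n^{1.82})$.*

**Proof** Let $H$ be the least power of two with $H\ge n^{(\omega-1)/(\omega+1)}$. Both $nH^2$ and $n(n/H)^{\omega-1}$ are within the claimed bound. If $mH\le n$, Theorem 5 suffices. Otherwise level $H$ is a single block with terminals $X=\{\sigma,\tau\}\cup R_H$, and we follow the proof of Theorem 5 from that level on. The values $D_\theta$ are then needed only at hubs and hits. By (6), it remains to build a table on $X$ that is complete up to $H$.

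For a hub $[t]$ and $0\le i\le H$, let $\mathrm{next}(t,i)$ be the least $t'>t$ such that $[t']$ is a hub and some class occurs at least $i$ times among $y_{t+1},\dots,y_{t'}$. If there is none, or if $t=\infty$, the value is $\infty$. It is nondecreasing in $t$. All these values are found in $O(nH)$ time. For each point $e$ and each $i\ge1$, find the $i$th point of class $y_e$ counting from $e$. Then take suffix minima over $e$ and round up to a hub.

For $u\in X\setminus\{\tau\}$, $0\le g\le H$, and $1\le j\le H+1$, let $E_u(g,j)$ be the least $t>0$ such that $(g,j)$ is feasible for $(u,[t])$, or $\infty$ if there is none. The pair is then also feasible for every later hub, because the last interval can be extended.

We have $E_\sigma(g,1)=\mathrm{next}(0,g)$. For $u=(s,c)$, the value $E_u(g,1)$ is the first hub index $t\ge s$ with at least $g$ points of class $c$ among $s+1,\dots,t$. For $j\ge2$,

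$$E_u(g,j)=\min\Bigl\{E_u(g,j-1),\ \min_{0\le i\le g}\mathrm{next}\bigl(E_u(g-i,j-1),\,i\bigr)\Bigr\}.$$

Indeed, each finite term on the right is realized by a path. Conversely, take a path to $[t]$ with at least $g$ hits. If it has fewer than $j$ hubs, the first term is at most $t$. If it has exactly $j$, let $[t']$ be its previous hub, and let $i$ be the smaller of $g$ and the number of its hits after $[t']$. Then $E_u(g-i,j-1)\le t'$, and the corresponding term is at most $t$. The recurrence takes $O(H^3)$ time for each $u$, and $\tilde O(nH^2)$ time in all.

For each multiple $\mu$ of $H$ in $[0,n]$, put into a set $W$ the last hub $[w]$ with $w\le\mu$. In a table on $X\cup W$, store the admissible ones among the following feasible pairs, all with first component at most $H$.

1. The pair $(g,j)$ for $(u,[w])$, whenever $[w]\in W\cup\{\tau\}$ and $E_u(g,j)\le w$.
2. Every feasible pair $(i,0)$ for $(u,v)$, where $u\in X\cup W$ and $v\in R_H$. Feasibility is tested by counting the points of the class of $v$ between the two nodes.
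3. The pair $(g+i,j)$ for $(u,v)$, whenever a point $e$ satisfies $E_u(g,j)<e\le E_u(g,j)+H$ and $v\in R_H$ is the $i$th hit of class $y_e$ counting from $e$.

The first two rules take $\tilde O((n/H)^2H)$ time. By (S1), each $e$ in the third rule has $O(\log n)$ choices of $v$, which can be listed in advance in $O(nH)$ time. That rule therefore takes $\tilde O(nH^2)$ time. Finally, square the table once with limit $H$, in $\tilde O((n/H)^\omega H)$ time.

Let $Q$ be a subpath of $P^*$ between distinct nodes $u,v\in X$, with pair $(g,j)$ and $g\le H$. By (4), $j\le H+1$. If $v=\tau$, rule 1 stores the pair. If $j=0$, rule 2 stores it.

In the remaining case $v$ is a hit and $j\ge1$. Let $e$ be the position of the first hit after the last hub of $Q$. Let $i$ be the number of hits of $Q$ from $e$ on, and put $q=E_u(g-i,j)$. Then $q<e$. If $e\le q+H$, rule 3 stores $(g,j)$. Otherwise $[q,e-1]$ contains a multiple of $H$. Since $[q]$ is a hub, some $[w]\in W$ has $q\le w<e$. Now $(g-i,j)$ is feasible for $(u,[w])$, and $(i,0)$ is feasible for $([w],v)$. Their slacks are nonnegative and sum to the slack of $(g,j)$, so both are admissible. Rules 1 and 2 store them, and the squaring produces $(g,j)$.

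Hence the table is complete up to $H$ on $X$. Recording the origin of each stored pair and of each value $E_u(g,j)$ lets us recover the cut points. □

The bound of $9/4$ on the matrix multiplication exponent, announced in a recent preprint (OpenAI, 2026), would lower the times in Theorems 5 and 6 to $\tilde O(m^{1.26}n)$ and $O(n^{1.77})$.

## 6. Limits of Further Speed-Up

One may ask for near-linear time with no dependence on $m$. The next theorem relates this question to triangle detection. The first step of its proof is the construction of Potechin and Shallit (2020).

**Theorem 7** *From a simple graph on $r$ vertices one can build, in $O(r^2)$ time, a sample with $O(r^2)$ points and $4r$ classes whose minimum TSE for $k=r+3$ determines whether the graph has a triangle.*

**Proof** Form an acyclic graph on vertices $a_i,b_i,c_i,d_i$, $1\le i\le r$. It has the chains $a_1\to\dots\to a_r$ and $d_1\to\dots\to d_r$. For every ordered pair $(i,j)$ of adjacent vertices, it also has the arcs $a_i\to b_j$, $b_i\to c_j$, and $c_i\to d_j$. A path from $a_1$ to $d_r$ that leaves the first chain at $a_i$ and enters the second at $d_{i'}$ has $r+2+i-i'$ arcs. So a path with exactly $r+2$ arcs exists if and only if there is a triangle.

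Number the vertices $0,\dots,N$ in topological order, with $a_1=0$ and $d_r=N=4r-1$, and use them as classes. For each $v=1,\dots,N$ in turn, create a *stage* of two bins. Class $c$ has $3+w(c)$ points in the first bin and $3+w'(c)$ in the second, where

$$(w(c),w'(c))=\begin{cases}(0,0)&\text{if }c<v\text{ and }c\to v\text{ is an arc},\\(-1,1)&\text{if }c<v\text{ and }c\to v\text{ is not an arc},\\(-3,2)&\text{if }c=v,\\(-3,-3)&\text{if }c>v.\end{cases}$$

In stage $N$, set $w'(c)=-3$ for all $c<N$ instead.

If the two bins are labeled $c$ and $c'$, let the score of the stage be $w(c)+w'(c')$, reduced by 2 when $c\ne c'$. The score is never positive. It is zero exactly when $c=c'<v<N$, or when $c'=v$ and $c\to v$ is an arc.

It follows that a labeling of the bins with $j$ label changes has at most $6N+2j$ hits. Equality holds exactly when every stage scores zero and no label changes between stages. This says that the successive labels form a path of $j$ arcs from $0$ to $N$. Therefore $6N+2(r+2)$ hits are attainable with at most $r+3$ intervals if and only if there is a triangle. □

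An $\tilde O(m^\beta n)$ algorithm would thus detect triangles in $\tilde O(r^{2+\beta})$ time. The best exponent known to us for that problem is that of matrix multiplication (Itai & Rodeh, 1978). Unless it is beaten, the exponent of $m$ in Theorem 5, taken with the best $\omega$, can be lowered by at most one.

One may also ask whether $n$ can be replaced by the number of bins or of alternation points, once the class counts of the bins are known. Three classes already present an obstacle.

**Theorem 8** *Given $\alpha_0,\dots,\alpha_N$ and $\beta_0,\dots,\beta_N$ in $\{0,\dots,U\}$, one can compute in $O(N)$ arithmetic operations the class counts of $2N+3$ bins over three classes, such that the minimum errors for all arity bounds determine $\max_{i+j=s}(\alpha_i+\beta_j)$ for all $s$. The counts are polynomial in $N$ and $U$.*

**Proof** Order the bins as $A_0,\dots,A_N,F,A'_N,\dots,A'_0$. The *active* class of $A_i$ and of $A'_i$ is $X$ for even $i$ and $Y$ for odd $i$. Put $d(A_i)=\alpha_i-\alpha_{i-1}$ and $d(A'_i)=\beta_i-\beta_{i-1}$, where $\alpha_{-1}=\beta_{-1}=0$. Let

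$$\lambda=(2N+2)U+1,\qquad\Lambda=(2N+2)(\lambda+U)+1.$$

Every bin except $F$ has $\Lambda+\lambda+d$ points of its active class. Every bin except $A_0$ and $A'_0$ has $\Lambda$ points of a third class $Z$. There are no other points.

A labeling that gives some bin a class absent from it has fewer than $(2N+3)\Lambda$ hits. Any other labeling has $(2N+3)\Lambda+\sum(\lambda+d)$ hits, where the sum is over the bins labeled with their active class. If there are $q$ such bins and $z$ maximal runs of $Z$, the labeling needs $q+z$ intervals. The bin $F$ forces $z\ge1$.

Allow $s+3$ intervals, where $0\le s\le2N$. Then $q\le s+2$. Equality holds exactly when the actively labeled bins are $A_0,\dots,A_i$ and $A'_0,\dots,A'_j$ with $i+j=s$. By the choice of $\lambda$, these labelings beat all those with smaller $q$. The largest number of hits is therefore

$$(2N+3)\Lambda+(s+2)\lambda+\max_{i+j=s}(\alpha_i+\beta_j).\qquad\square$$

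A version of Theorem 2 that is near-linear in the number of bins would thus compute arbitrary max-plus convolutions in near-linear time. For that problem, even truly subquadratic time was reached only recently (Alman & Vassilevska Williams, 2026).

## 7. Conclusion

Alternation points cannot be pruned without their context, but for a fixed number of classes all contexts can be evaluated in near-linear time. This yields the exact set of relevant cut points, an optimal partition, and the minimum error at every arity. With arbitrarily many classes, an optimal partition can still be found in truly subquadratic time.

The gains are asymptotic and concern large arities. We have not implemented the algorithms, and for a handful of intervals we expect dynamic programming over alternation points to remain faster. It is open whether the factor $m^{\omega-1}$ can be brought closer to the $m^{\omega-2}$ that Theorem 7 leaves room for.
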